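# Dimension Bounds for Knowledge Graph Embeddings via Group Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex embeddings represent any one-to-one relation in constant dimension. We ask what dimension is needed when such relations are closed under composition, and so form a finite group $G$. We prove two lower bounds with polynomial dependence on the size of the model. The first holds for any piecewise-polynomial query encoder followed by a dot product. If such a model of size $d$ ranks the true object first on all but a fraction $1/(8d)$ of the queries, then $G$ has an abelian normal subgroup with $d^{O(1)}$ generators and index $\exp(d^{O(1)})$. The second holds for multilinear models such as ComplEx and RESCAL. If $G$ is abelian or has trivial Frattini subgroup, their least dimension is polynomially equivalent to the least degree of a faithful representation of $G$. Neither result assumes a margin, bounded precision or any algebraic structure in the embeddings. As a consequence, there are explicit graphs on $n$ entities, with every slice and unfolding of sign-rank at most three, on which multilinear models need dimension $n^{\Omega(1)}$ while nonlinear encoders of polylogarithmic size succeed.

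**Keywords:** knowledge graph, complex embeddings, sign-rank, group representations, Jordan's theorem

## 1. Introduction

Embedding models answer queries about a knowledge graph by assigning a short vector to each entity and each relation. They scale only if many relations can share a few latent dimensions.

For a single relation, Trouillon et al. (2017) explain why this works. Taking the real part of a unitary diagonalization removes the normality requirement of the spectral theorem. It follows that their model, ComplEx, represents a relation of sign-rank $k$ in dimension $2k$, and any permutation of the entities in dimension six.

Several relations raise a further difficulty, since simultaneously diagonalizable matrices commute. Trouillon et al. leave open whether the real part removes this requirement too. They expect the joint dimension to be small in practice, because each relation has low sign-rank and the relations depend on one another.

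We study the low-dimensional form of this question in a setting where both reasons apply fully. Each relation is a permutation, and the composite of two relations is again a relation. This is what arises when a model must answer path queries (Guu et al., 2015) over one-to-one relations. Matrix arguments give nothing here, as every unfolding of the group's multiplication table has sign-rank at most three.

We find that a form of commutativity is still required. Jordan's theorem says that a finite group of $d\times d$ complex matrices has an abelian normal subgroup of index bounded in terms of $d$. We obtain the same conclusion, with index $\exp(d^{O(1)})$, assuming only that a model of size $d$ ranks the correct answers first. For multilinear models and a broad class of groups, we also recover a faithful representation of degree $d^{O(1)}$. For those groups, arbitrary embeddings gain at most a polynomial over embeddings that obey the composition law exactly.

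Section 2 defines the models and states the bounds. Section 3 treats general encoders and Section 4 treats multilinear ones. Section 5 passes from multiplication tables to arbitrary groups of permutations. Related work and open questions are discussed in Sections 6 and 7.

## 2. Relations Closed under Composition

Throughout, $G$ is a nontrivial finite group and $d\ge2$. The notation $\mathrm{poly}(\cdot)$ stands for a polynomial with absolute coefficients. Expectations over finite sets are uniform.

### 2.1 Modeling Relations

**Definition 1.** The *graph of $G$* has $G$ as its set of entities and as its set of relations, and $r(s,o)$ is true exactly when $o=rs$. A scoring function $\phi$ *answers* the query $(r,s)$ if $\phi(r,s,rs)>\phi(r,s,o)$ for all $o\ne rs$. Its *error* is the fraction of queries that it does not answer.

The error is one minus Hits@1. Scores with the correct sign on every triple have error zero, so our lower bounds also hold for sign representations.

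**Definition 2.** Let $w_r,e_s,c_o\in\mathbb R^d$ be arbitrary embeddings.

- A *multilinear model of dimension $d$* has scores $T(w_r,e_s,c_o)$, where $T$ is any trilinear form.
- A *network model of size $d$* has scores $\langle c_o,\psi(w_r,e_s)\rangle$, where $\psi:\mathbb R^{2d}\to\mathbb R^d$ is computed by a circuit with at most $d$ gates. A gate adds two values, multiplies two values or applies $t\mapsto\mathbf 1[t>0]$. Real constants are free.

ComplEx of rank $K$ has scores $\mathrm{Re}\sum_{j=1}^K w_{rj}e_{sj}\bar e_{oj}$, and is multilinear of dimension $2K$. CP, DistMult, RESCAL and two-layer networks with quadratic activation are multilinear as well. A multilinear model of dimension $d$ is a network model of size $O(d^3)$. Network models also include ReLU networks of any depth with a linear output layer, their size being polynomial in the number of hidden units.

### 2.2 Rank Upper Bound

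Let $\mathrm{rdim}(G)$ be the least degree of a faithful complex representation of $G$.

**Theorem 1.** *ComplEx of rank $\mathrm{rdim}(G)^2+1$ can give every triple of the graph of $G$ its correct sign. For abelian $G$, rank $\mathrm{rdim}(G)+1$ suffices.*

**Proof.** Let $\rho$ be faithful and unitary, of degree $k$. Choose a unit vector $v$ fixed by no $g\neq1$, and put $x_s=\rho(s)v$. Then $\mathrm{Re}(x_o^*\rho(r)x_s)$ equals $1$ on true triples and is at most some $\theta<1$ on false ones.

Choose $k^2$ vectors $a_j$ such that the matrices $a_ja_j^*$ span $\mathbb C^{k\times k}$. Write $\rho(r)=\sum_jw_{rj}a_ja_j^*$ and set $e_{sj}=a_j^*x_s$. Then $x_o^*\rho(r)x_s=\sum_jw_{rj}e_{sj}\bar e_{oj}$. One constant coordinate subtracts $(1+\theta)/2$. For abelian $G$, take the $a_j$ to be a common orthonormal eigenbasis. ∎

### 2.3 Rank Lower Bounds

Our main results are converses to Theorem 1. In both, $C$ is an absolute constant.

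**Theorem 2.** *Suppose a network model of size $d$ has error at most $1/(8d)$ on the graph of $G$. Then $G$ has an abelian normal subgroup of index at most $\exp(d^C)$ that is generated by at most $d^C$ elements.*

The Frattini subgroup is the intersection of all maximal subgroups. It is trivial for simple groups, for primitive permutation groups, and for direct products of these.

**Theorem 3.** *Suppose $G$ is abelian or has trivial Frattini subgroup. If a multilinear model of dimension $d$ has error at most $d^{-C}$ on the graph of $G$, then $\mathrm{rdim}(G)\le d^C$.*

### 2.4 Rank Bound Discussion

The three theorems determine the cost of error zero, up to a polynomial, for the following families. Here $p\ge5$ is prime.

| Group | Multilinear dimension | Network size |
|---|---|---|
| cyclic or dihedral | $\Theta(1)$ | $\Theta(1)$ |
| $\mathbb Z_2^k$ | $k^{\Theta(1)}$ | $k^{\Theta(1)}$ |
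| symmetric group $S_k$ | $k^{\Theta(1)}$ | $k^{\Theta(1)}$ |
| invertible maps $x\mapsto ax+b$ of $\mathbb F_p$ | $p^{\Theta(1)}$ | $(\log p)^{\Theta(1)}$ |
| $\mathrm{PSL}_2(\mathbb F_p)$ | $p^{\Theta(1)}$ | $(\log p)^{\Theta(1)}$ |

In the last two rows, $\mathrm{rdim}(G)$ lies between $(p-1)/2$ and $p$, and abelian normal subgroups have index at least $p-1$. For the network upper bound, encode the group elements by $O(\log p)$ signs and multiply them with a Boolean circuit.

Neither bound in Theorem 2 can be improved beyond the value of $C$. The group $\mathbb Z_p^k$ with $p$ large shows this for the number of generators, and $S_k$ shows it for the index.

### 2.5 Classical Results

We use the following published results.

1. **Quantifier elimination** (Basu et al., 2006, Chapter 14). Consider a formula over $\mathbb R$ with two quantifier blocks, at most $v$ variables, and at most $v$ polynomials of degree at most $v$. Its truth is determined by the signs of $2^{\mathrm{poly}(v)}$ polynomials of degree $2^{\mathrm{poly}(v)}$ in its free variables.
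2. **Sign patterns** (Warren, 1968; Basu et al., 2006). Any $s$ polynomials of degree at most $\Delta$ in $v$ variables have at most $O(s\Delta)^v$ sign patterns, zero signs included.
3. **Uniform convergence** (Anthony and Bartlett, 1999, Theorem 17.1). Suppose a class of $[0,1]$-valued functions has a sup-norm $\eta/16$-cover of size $Q$ on every $2m$ points. Then its empirical means on $m$ samples are all $\eta$-accurate, except with probability $4Qe^{-\eta^2m/32}$. In particular, for a class of pseudo-dimension $v$, $\mathrm{poly}(v/\eta)$ samples give failure probability at most $\eta$.
4. **Isotropic position** (Forster, 2002). Take finitely many vectors spanning $\mathbb R^k$, any $k$ of them independent. An invertible linear map and positive rescalings turn them into unit vectors $a$ with $\mathbb E\,aa^\top=I/k$.
5. **Large spectrum** (Chang, 2002). If a subset $B$ of a finite abelian group has density at least $e^{-k}$, the characters with $|\mathbb E_B\chi|\ge1/2$ are all $\{-1,0,1\}$-combinations of $O(1+k)$ fixed characters.
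6. **Abelian subgroups** (Chermak and Delgado, 1989). A finite group with an abelian subgroup of index $J$ has an abelian normal subgroup of index at most $J^2$.
7. **Complements** (Gaschütz, 1953). If the Frattini subgroup is trivial, the largest nilpotent normal subgroup is a direct product of abelian minimal normal subgroups, and it has a complement.

## 3. Lower Bound for Network Models

For each nontrivial subgroup $H$ we build a function on $G$ that varies within the cosets of $H$. We then show that all these functions are nearly invariant under one dense subset of $G$. That subset contains no nontrivial subgroup, and this forces the structure in Theorem 2.

The score differences that separate the elements of a coset may be arbitrarily small. We therefore need a change of basis that magnifies them. Its effect must also be reproducible from a small sample, with no ambiguity of rotation or reflection.

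### 3.1 A Stable Change of Basis

Let $\mathcal T$ be the group of upper triangular $d\times d$ matrices with positive diagonal. For $L\in\mathcal T$ and $u\ne0$, write $u^L=Lu/\|Lu\|$. Let $P_k$ project onto the first $k$ coordinates, and set
$$Z=\frac{d(3d+1)}2,\qquad D=\frac1Z\,\mathrm{diag}(d+1,\dots,2d),\qquad R=\sum_{k<d}P_k .$$
Then $Z\le2d^2$, $\operatorname{tr}D=1$ and $D\succeq I/(2d)$. Moreover $D+R/Z$ is a multiple of $I$.

**Definition 3.** A matrix $L\in\mathcal T$ is *$\eta$-balanced* for a distribution on $\mathbb R^d\setminus\{0\}$ if $\|\mathbb E\,u^L(u^L)^\top-D\|_F\le\eta$.

**Lemma 1.** *A distribution with bounded density and bounded support has a $0$-balanced matrix $L$. Every $\eta$-balanced matrix $L'$ then satisfies*
$$\mathbb E\|u^L-u^{L'}\|^2\le18d^4\eta .$$

**Proof.** *Existence.* The function $\mathbb E\log\|Lu\|-\sum_kD_{kk}\log L_{kk}$ is continuous on $\mathcal T$ and invariant under scaling. Restrict it to $\|L\|_F=1$. The first term is bounded below, because some row of $L$ has norm at least $d^{-1/2}$ and $\inf_{\|v\|=1}\mathbb E\log|\langle v,u\rangle|>-\infty$. The second term tends to $+\infty$ when a diagonal entry tends to zero. Hence there is a minimizer $L$.

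Differentiating along $(I+tX)L$ gives $\operatorname{tr}X(\mathbb E\,u^L(u^L)^\top-D)=0$ for every upper triangular $X$. The matrix in parentheses is symmetric, so it vanishes.

*An inequality for diagonal scalings.* Let $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d>0$. Let $Y$ have $k$ orthonormal columns, and let $Y'$ be the Gram–Schmidt orthonormalization of $\Sigma Y$. Write $\omega,\omega'$ for the exterior products of their columns. We claim that
$$\|\omega-\omega'\|^2\le2\operatorname{tr}R\,(Y'Y'^\top-YY^\top).\tag{1}$$

Replace $\Sigma$ by $\Sigma^t$ for $0\le t\le1$. This gives a unit vector $\omega(t)$ and an orthogonal projector $\Pi(t)$ onto the column space. The coordinates $\omega_S(t)$ are indexed by $k$-subsets $S$, and their signs do not depend on $t$. Their squares $p_S(t)$ form a probability distribution. By the Cauchy–Binet formula, the event $i\in S$ has probability $\Pi_{ii}$, and the indicators of $i\in S$ and $l\in S$ have covariance $-\Pi_{il}^2$ for $i\ne l$.

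Put $X_j=|S\cap\{1,\dots,j\}|$. Since $|S|$ is constant,
$$\operatorname{Cov}(X_j,X_{j'})=\sum_{i\le j,\ l>j'}\Pi_{il}^2\ge0\qquad(j\le j').$$
With $\theta_j=\log(\sigma_j^2/\sigma_{j+1}^2)\ge0$, we have $\dot p_S=p_S\sum_{j<d}\theta_j(X_j-\mathbb EX_j)$. An integer-valued variable $X$ with an independent copy $X'$ satisfies $\mathbb E|X-\mathbb EX|\le\mathbb E|X-X'|\le2\operatorname{Var}X$. Therefore
$$\|\dot p\|_1\le2\sum_{j<d}\theta_j\operatorname{Var}X_j\le2\frac{\mathrm d}{\mathrm dt}\sum_{j<d}\mathbb EX_j=2\frac{\mathrm d}{\mathrm dt}\operatorname{tr}R\,\Pi(t).$$
As the signs are constant, $\|\omega-\omega'\|^2\le\|p(0)-p(1)\|_1$. Integration proves (1).

*Stability.* Take a singular value decomposition $L'L^{-1}=U\Sigma V^\top$, and let $D'=\mathbb E\,u^{L'}(u^{L'})^\top$. Applying (1) to the single column $V^\top u^L$ and averaging gives
$$\mathbb E\|V^\top u^L-U^\top u^{L'}\|^2\le2\operatorname{tr}R\,(U^\top D'U-V^\top DV).$$

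Let $\omega_k$ and $\omega_k'$ be the exterior products of the first $k$ columns of $V^\top$ and of $U^\top$. The identity $\Sigma V^\top=U^\top(L'L^{-1})$ is a QR decomposition, so (1) applies to these columns. Summing over $k$ gives
$$\sum_{k=1}^d\|\omega_k-\omega_k'\|^2\le2\operatorname{tr}R\,(U^\top RU-V^\top RV).$$
Divide this inequality by $Z$ and add it to the previous one. Since $D+R/Z$ is scalar,
$$\mathbb E\|V^\top u^L-U^\top u^{L'}\|^2+\frac1Z\sum_k\|\omega_k-\omega_k'\|^2\le2\operatorname{tr}R\,U^\top(D'-D)U\le d^2\eta .$$

The $k$-th column of $V^\top$ represents the functional $x\mapsto\langle\omega_k,\omega_{k-1}\wedge x\rangle$, where $\omega_0=1$, and likewise for $U^\top$. These two columns therefore differ by at most $\|\omega_k-\omega'_k\|+\|\omega_{k-1}-\omega'_{k-1}\|$. It follows that $\|U-V\|_F^2\le4Zd^2\eta\le8d^4\eta$. Finally,
$$\|u^L-u^{L'}\|\le\|U-V\|_F+\|V^\top u^L-U^\top u^{L'}\|,$$
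so the mean square of the left side is at most $16d^4\eta+2d^2\eta$. ∎

### 3.2 Detecting Subgroups

Fix a model as in Theorem 2. For $z\in G$, let $\pi_z$ be the distribution of
$$u=\psi(w_x,e_{x^{-1}z})+\zeta,$$
where $x$ is uniform in $G$ and $\zeta$ is uniform in a ball around $0$. The ball is taken so small that adding $\zeta$ leaves every answered query answered.

Let $\varepsilon_z$ be the error on the queries whose answer is $z$. With probability at least $1-\varepsilon_z$, a sample of $\pi_z$ satisfies
$$\langle c_z-c_{z'},u\rangle>0\quad\text{for all }z'\ne z.\tag{2}$$
For a nontrivial subgroup $H$, let $\pi_{zH}$ be the average of $\pi_{zh}$ over $h\in H$.

Put $\eta=(500d^5)^{-2}$. Each class of functions $u\mapsto(u^L)_i(u^L)_j$, with $L$ ranging over $\mathcal T$, has pseudo-dimension at most $2d^2$. Indeed, comparing such a function with a threshold $\tau$ is a linear inequality in $(uu^\top,\tau uu^\top)$. So for some $m=\mathrm{poly}(d)$, with probability at least $1-\eta$, a sample of size $m$ estimates every matrix $\mathbb E\,u^L(u^L)^\top$ within $\eta$ in Frobenius norm.

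Given $u_1,\dots,u_m$, consider the matrices that are $\eta$-balanced for their empirical distribution. Let $\hat L$ be the one that minimizes $\|L\|_F^2+\|L^{-1}\|_F^2$, with ties broken lexicographically. By compactness, $\hat L$ exists whenever this set is nonempty.

Write $\kappa(u)=(u,uu^\top)\in\mathbb R^{d+d^2}$. For a further vector $u_0$, set $W_a=\kappa_a(u_0^{\hat L})$, or $W_a=-1$ if $\hat L$ does not exist. Define
$$f_{H,a}(z)=\mathbb E\,W_a\in[-1,1],$$
where $u_0\sim\pi_z$ and $u_1,\dots,u_m\sim\pi_{zH}$ are independent.

**Lemma 2.** *For every nontrivial subgroup $H$ there is a coordinate $a_H$ such that $f_H=f_{H,a_H}$ satisfies*
$$\mathbb E_z\big|f_H(z)-\mathbb E_{h\in H}f_H(zh)\big|\ge\frac1{16d^3}.$$

**Proof.** On each coset choose a matrix $L$ that is $0$-balanced for $\pi_{zH}$. Let $\mu_z=(b_z,M_z)$ be the mean of $\kappa(u^L)$ under $\pi_z$. Let $\bar\mu_z$ be its average over the coset. The matrix part of $\bar\mu_z$ is $D$.

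Take $z\ne z'$ in the same coset, and let $v$ be the unit vector along $L^{-\top}(c_z-c_{z'})$. On $[-1,1]$, the function $t-t^2$ is at least $-2$, and it is nonnegative for $t\ge0$. By (2),
$$\langle v,b_z\rangle-v^\top M_zv\ge-2\varepsilon_z,\qquad-\langle v,b_{z'}\rangle-v^\top M_{z'}v\ge-2\varepsilon_{z'}.$$
Adding these and using $v^\top Dv\ge1/(2d)$ gives
$$\|\mu_z-\bar\mu_z\|_1+\|\mu_{z'}-\bar\mu_{z'}\|_1\ge\frac1d-2\varepsilon_z-2\varepsilon_{z'}.$$
If $c_z=c_{z'}$, both errors equal $1$ and this inequality holds trivially.

Averaging over pairs and cosets yields $\mathbb E_z\|\mu_z-\bar\mu_z\|_1\ge1/(4d)$. Some coordinate $a$ therefore has $\mathbb E_z|\mu_{z,a}-\bar\mu_{z,a}|\ge1/(8d^3)$.

With probability at least $1-\eta$, the matrix $\hat L$ exists and is $2\eta$-balanced for $\pi_{zH}$. Its law depends only on the coset, and it is independent of $u_0$. Each $\kappa_a$ is $2$-Lipschitz on the unit sphere, so Lemma 1 gives
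$$\mathbb E_z|f_{H,a}(z)-\mu_{z,a}|\le2\sqrt{36d^4\eta}+2\eta\le\frac1{32d^3}.$$
The same bound holds for the coset averages. The triangle inequality completes the proof. ∎

### 3.3 Counting Translates

Consider the matrix with rows $g\in G$, columns $(y,H)$ and entries $f_H(gy)$. An entry can be estimated from a short real vector that depends only on its row and another that depends only on its column. This limits the number of distinguishable rows and columns.

**Lemma 3.** *Fix $p\ge2$ columns and $0<\gamma<1$. Suppose that any two rows in a family differ by more than $\gamma$ in one of these columns. Then the family has at most $\exp(\mathrm{poly}(d/\gamma)\log^2p)$ members. The same holds with rows and columns exchanged.*

**Proof.** A *seed* consists of independent uniform choices of elements $x_0,\dots,x_m\in G$, noise vectors $\zeta_0,\dots,\zeta_m$, a number $\tau\in[-1,1]$, and, for each $H$, elements $h_1,\dots,h_m\in H$. With $h_0=1$, put
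$$u_l=\psi\big(w_{gx_l},\,e_{x_l^{-1}yh_l}\big)+\zeta_l\qquad(0\le l\le m).$$
These vectors have exactly the law used to define $f_H(gy)$. The event $W_{a_H}>\tau$ therefore has probability $(1+f_H(gy))/2$.

For a fixed seed, this event is a condition on the two vectors
$$\big(w_{gx_l}\big)_l\qquad\text{and}\qquad\big((e_{x_l^{-1}yh_l},\zeta_l)_l,\ \tau,\ a_H\big).$$
The first depends only on the row, and the second only on the column.

One formula with two quantifier blocks expresses the condition for all rows, columns and seeds. It says that there exist gate values and a balanced matrix $\hat L$ giving $W_{a_H}>\tau$, such that no balanced matrix precedes $\hat L$ in the order used to select it. The number of variables, the number of polynomials and their degrees are $\mathrm{poly}(d)$. After quantifier elimination, the event is determined by the signs of $2^{\mathrm{poly}(d)}$ polynomials of degree $2^{\mathrm{poly}(d)}$.

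Now use $t=O(\gamma^{-2}\log p)$ independent seeds. By Hoeffding's inequality, each row has all $p$ entries estimated within $\gamma/2$ with probability at least $1/2$. Fix seeds for which this holds for half the family. These rows have distinct vectors of estimates.

The estimates are determined by the signs of $pt\,2^{\mathrm{poly}(d)}$ polynomials of degree $2^{\mathrm{poly}(d)}$ in $t\,\mathrm{poly}(d)$ row variables. The bound on sign patterns proves the claim. The argument treats rows and columns symmetrically. ∎

Let $\mathcal F$ be the set of all columns, viewed as functions $x\mapsto f_H(xy)$. The group acts unitarily on $L^2(G)$ by $(gf)(x)=f(xg)$, and this action preserves $\mathcal F$. Define
$$|g|=\max_{f\in\mathcal F}\|gf-f\|_2,\qquad\text{where }\|f\|_2^2=\mathbb E_x|f(x)|^2.$$
This length is invariant under inversion and conjugation. By Lemma 2,
$$\max_{h\in H}|h|\ge\frac1{16d^3}\quad\text{for every nontrivial subgroup }H.\tag{3}$$

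**Lemma 4.** *For $0<\gamma<1$, the group can be partitioned into $\exp(\mathrm{poly}(d/\gamma))$ classes such that $|g^{-1}g'|\le5\gamma$ whenever $g$ and $g'$ lie in the same class.*

**Proof.** We apply Lemma 3 three times.

First, take a maximal family $f_1,\dots,f_Q\in\mathcal F$ with pairwise $L^2$ distances above $\gamma$. Any two members differ by more than $\gamma/2$ on a fraction at least $\gamma^2/8$ of $G$. With positive probability, $O(\gamma^{-2}\log 2Q)$ random rows therefore separate all pairs. Lemma 3 gives $\log Q\le\mathrm{poly}(d/\gamma)\log^2(2+\log Q)$, and hence $\log Q\le\mathrm{poly}(d/\gamma)$.

Second, a maximal separated family is a cover, so Lemma 3 bounds the sup-norm covers of $\mathcal F$ on any finite set of rows. Apply uniform convergence to the functions $(f-f')^2/4$. We obtain $x_1,\dots,x_\ell\in G$, with $\ell=\mathrm{poly}(d/\gamma)$, such that
$$\|f-f'\|_2^2\le\gamma^2+\frac1\ell\sum_i(f(x_i)-f'(x_i))^2\qquad\text{for all }f,f'\in\mathcal F.\tag{4}$$

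Third, apply Lemma 3 to the columns $f_1,\dots,f_Q$. It partitions $G$ into $\exp(\mathrm{poly}(d/\gamma))$ cells, on each of which every $f_j$ varies by at most $2\gamma$.

Put $g$ and $g'$ in the same class if $x_ig$ and $x_ig'$ lie in the same cell for every $i$. There are $\exp(\mathrm{poly}(d/\gamma))$ classes. Within a class, (4) gives $\|gf_j-g'f_j\|_2^2\le5\gamma^2$ for all $j$. Every $f\in\mathcal F$ is within $\gamma$ of some $f_j$, so $|g^{-1}g'|\le(2+\sqrt5)\gamma\le5\gamma$. ∎

### 3.4 Existence of the Abelian Subgroup

Let $\delta=1/(160d^3)$ and $B=\{g:|g|\le\delta\}$. Apply Lemma 4 with $\gamma=\delta/5$, obtaining at most $e^k$ classes with $1\le k\le\mathrm{poly}(d)$. Some class meets any given subgroup in a fraction at least $e^{-k}$ of its elements. Translating this intersection shows that $B$ has density at least $e^{-k}$ in every subgroup.

Let $A$ be a subgroup and $\rho$ an irreducible unitary representation of $A$. The set $B\cap A$ is closed under inversion and under conjugation in $A$. By Schur's lemma, $\mathbb E_{h\in B\cap A}\rho(h)=\lambda_\rho I$ with $\lambda_\rho$ real. Call $\rho$ *good* if $\lambda_\rho\ge31/32$.

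**Lemma 5.** *The good representations of any subgroup $A$ have trivial common kernel. If $A$ is abelian, its good characters generate the dual group $\hat A$ and are $\{-1,0,1\}$-combinations of $O(k)$ fixed characters. If $A$ is also normal, $G$ permutes its good characters.*

**Proof.** Decompose $f\in\mathcal F$ into isotypic components $f_\rho$ under $A$. Then
$$\delta^2\ge\mathbb E_{h\in B\cap A}\|hf-f\|_2^2=\sum_\rho(2-2\lambda_\rho)\|f_\rho\|_2^2 .$$
The components that are not good thus have total norm at most $4\delta$. Every $g$ in the common kernel satisfies $|g|\le8\delta<1/(16d^3)$, so the kernel is trivial by (3). The second statement follows from duality and Chang's theorem. The third holds because $B$ is invariant under conjugation. ∎

**Proof of Theorem 2.** Choose a subgroup $A$ that maximizes $|B\cap A|^2/|A|$. Comparison with $G$ gives $[G:A]\le e^{2k}$. Comparison with a proper subgroup of $A$ shows that it contains a fraction at most $1/\sqrt2<3/4$ of $B\cap A$.

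We claim that every good representation $\rho$ of $A$ has degree one. Suppose otherwise, and use the norm $\|X\|^2=\operatorname{tr}(X^*X)/\dim\rho$. Among the elements $g\in A$ with $\rho(g)$ nonscalar, choose one that minimizes the norm of $X=\rho(g)-I$.

Let $h$ be uniform in $B\cap A$, and put $Y=\rho(h)-I$. Then $\mathbb EYY^*=\mathbb EY^*Y\preceq I/16$, so
$$\mathbb E\|\rho(ghg^{-1}h^{-1})-I\|^2=\mathbb E\|XY-YX\|^2\le\tfrac14\|X\|^2 .$$
By Markov's inequality and the choice of $g$, the commutator $\rho(ghg^{-1}h^{-1})$ is scalar with probability at least $3/4$. The elements $h\in A$ for which it is scalar form a subgroup, which must therefore be all of $A$.

If this scalar differs from $1$, then $\operatorname{tr}\rho(h)=0$ and $\|Y\|^2=2$. That has probability at most $1/32$. The subgroup of elements whose images commute with $\rho(g)$ is thus all of $A$ as well. Schur's lemma makes $\rho(g)$ scalar, which is a contradiction.

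By Lemma 5, $A$ is abelian. The Chermak–Delgado theorem gives an abelian normal subgroup of index at most $e^{4k}$. By Lemma 5 again, it has $O(k)$ generators. ∎

## 4. Lower Bound for Multilinear Models

In a multilinear model the three embeddings can be normalized separately. This gives direct access to representations. Recall that $G$ acts by conjugation on the isomorphism classes of irreducible representations of a normal subgroup. Write $o_\rho$ for the size of the orbit of $\rho$.

**Lemma 6.** *Suppose a multilinear model of dimension $d$ has error at most $(d+1)^{-3}/4$. Then every nontrivial normal subgroup $N$ has a nontrivial irreducible representation $\rho$ with $o_\rho\dim\rho\le16(d+1)^6$.*

**Proof.** Perturb the embeddings so that each of the families $w_x$, $e_y$ and $(c_z,1)$ is in general position, and every answered query remains answered. On each coset of $N$, put each family in isotropic position within its span. Call the resulting unit vectors $\tilde w_x,\tilde e_y,\tilde c_z$. Let $t_z>0$ be the rescaling used for $(c_z,1)$. For a coset $Z$, put $\bar c_Z=\sum_{z\in Z}t_zc_z/\sum_{z\in Z}t_z$.

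Fix cosets $X,Y$, and let $Z=XY$. Express the trilinear form
$$(w,e,(c,t))\longmapsto T(w,e,c-t\bar c_Z)$$
in the new coordinates, and scale it to Frobenius norm one. Let $S(x,y,z)\in[-1,1]$ be its value at $(\tilde w_x,\tilde e_y,\tilde c_z)$. It has three properties:

- $S(x,y,xy)>0$ for every answered query, since $\bar c_Z$ is a convex combination with positive weights and $|Z|\ge2$;
- $S$ has mean zero on $X\times Y\times Z$, by the choice of $\bar c_Z$;
- $S^2$ has mean at least $(d+1)^{-3}$ there, by isotropy.

For a function $\Phi$ on $X\times Y\times Z$, write $\Delta(\Phi)=\mathbb E_{x,y}\Phi(x,y,xy)-\mathbb E_{x,y,z}\Phi(x,y,z)$. If $\varepsilon_{X,Y}$ is the error on $X\times Y$, then
$$\Delta(S-S^2)\ge(d+1)^{-3}-2\varepsilon_{X,Y}.$$
If the form above vanishes, we take $S=0$. The inequality still holds, because then $\varepsilon_{X,Y}=1$. Consequently, for $j=1$ or $j=2$,
$$\mathbb E_{X,Y}|\Delta(S^j)|\ge\tfrac14(d+1)^{-3}.\tag{5}$$

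The function $S^j$ is a trilinear form of Frobenius norm at most one in the unit vectors $\tilde w^{\otimes j},\tilde e^{\otimes j},\tilde c^{\otimes j}$. Choose representatives $x_0,y_0,z_0$ of the cosets. Let $\alpha_X(\rho),\beta_Y(\rho),\gamma_Z(\rho)$ be the $L^2(N)$ norms of the $\rho$-isotypic components of
$$n\mapsto\tilde w_{x_0n}^{\otimes j},\qquad n\mapsto\tilde e_{ny_0}^{\otimes j},\qquad n\mapsto\tilde c_{z_0n}^{\otimes j}.$$
These norms do not depend on the representatives. For each function, their squares sum to one.

For real functions on $N$, the Fourier convolution formula gives
$$\big|\mathbb E\,f_1(n)f_2(n')f_3(nn')-\mathbb Ef_1\,\mathbb Ef_2\,\mathbb Ef_3\big|\le\sum_{\rho\ne1}\frac{\|(f_1)_\rho\|_2\,\|(f_2)_\rho\|_2\,\|(f_3)_\rho\|_2}{\sqrt{\dim\rho}} .$$
Apply this to each triple of coordinates, with third function $n\mapsto\tilde c^{\otimes j}_{x_0ny_0}$, and sum by Cauchy–Schwarz. Since $x_0ny_0=x_0y_0(y_0^{-1}ny_0)$, we obtain
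$$|\Delta(S^j)|\le\sum_{\rho\ne1}\frac{\alpha_X(\rho)\,\beta_Y(\rho)\,\gamma_{XY}(\rho^Y)}{\sqrt{\dim\rho}},\qquad\text{where }\rho^Y(n)=\rho(y_0ny_0^{-1}).$$

Put $\bar\alpha^2=\mathbb E_X\alpha_X^2$ and $\bar\gamma^2=\mathbb E_Z\gamma_Z^2$. Apply Cauchy–Schwarz in $X$, and then in $(Y,\rho)$:
$$\mathbb E_{X,Y}|\Delta(S^j)|\le\bigg(\sum_{\rho\ne1}\frac{\bar\alpha(\rho)^2\,\mathbb E_Y\bar\gamma(\rho^Y)^2}{\dim\rho}\bigg)^{1/2}\le\max_{\rho\ne1}\,(o_\rho\dim\rho)^{-1/2}.$$
The last step uses that $\rho^Y$ is uniform on the orbit of $\rho$. Comparison with (5) proves the lemma. ∎

For a simple group this already gives $\mathrm{rdim}(G)\le16(d+1)^6$. In general we must combine the representations of many normal subgroups, and Section 3 bounds how many are needed.

**Proof of Theorem 3.** For $C$ large enough, both Lemma 6 and the results of Section 3 apply, the latter with size $O(d^3)$. If $G$ is abelian, Lemma 5 gives $\mathrm{poly}(d)$ characters that generate $\hat G$, and their direct sum is faithful.

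Now assume that the Frattini subgroup is trivial, and put $M=16(d+1)^6$. Let $F$ be the largest nilpotent normal subgroup. By Gaschütz's theorem it is abelian and has a complement $Q$, and $\hat F$ is a direct sum of simple $Q$-modules $V_i$. We write $\hat F$ additively. Theorem 2 gives $J:=|Q|\le\exp(\mathrm{poly}(d))$.

By Lemma 5, $\hat F$ is generated by a $Q$-invariant set $\Gamma$ of $\{-1,0,1\}$-combinations of $k'=\mathrm{poly}(d)$ characters. In particular, every subgroup of $\hat F$ is generated by at most $k'$ elements.

*Few stabilizers suffice.* By Lemma 6, each $V_i$ has a nonzero vector fixed by a subgroup of $Q$ of index at most $M$. Choose a minimal family $S_1,\dots,S_t$ of subgroups of index at most $M$ such that each $V_i$ has a nonzero vector fixed by one of them. After renumbering, $V_j$ has a nonzero fixed vector for $S_j$ and for no other member of the family.

Each $V_j$ is an elementary abelian $p_j$-group, and at most $k'$ of them share a prime. Thus $p_j$ divides $J$ for at most $k'\log_2J$ indices.

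For any other index $j\le t$, consider the operator $\sigma_j=\sum_{g\in S_j}g$. It is nonzero on $V_j$, since it multiplies fixed vectors by $|S_j|$. It vanishes on $V_l$ for $l\le t$, $l\ne j$, since its image is fixed by $S_j$. As $\Gamma$ generates $\hat F$, we can choose $\xi_j\in\Gamma$ such that $\sigma_j\xi_j$ has a nonzero component in $V_j$.

The subset sums of these elements $\sigma_j\xi_j$ are distinct, as their components in $V_1,\dots,V_t$ show. Each is a sum of at most $tJ$ elements of $\Gamma$. Hence
$$2^{\,t-k'\log_2J}\le(2tJ+1)^{k'},$$
which gives $t\le\mathrm{poly}(d)$.

*The abelian part.* For each $j$, take at most $k'$ generators of the subgroup of $\hat F$ fixed by $S_j$. Their orbits generate a submodule that meets every $V_i$ nontrivially, and so they generate $\hat F$.

Let $\xi$ be one of these characters and $Q_\xi$ its stabilizer. Extend $\xi$ to $FQ_\xi$ by making it trivial on $Q_\xi$, and induce to $G$. The result has degree at most $M$, and its restriction to $F$ is the sum of the orbit of $\xi$. The direct sum of these at most $tk'$ representations is faithful on $F$.

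*The nonabelian part.* The product of the nonabelian minimal normal subgroups is direct and embeds in $G/F$. There are therefore at most $\log_2J$ of them. For each such subgroup $N$, take $\rho$ from Lemma 6. Let $G$ act by conjugation on the sum of the matrix blocks of $\mathbb C[N]$ that belong to the orbit of $\rho$. This representation has degree $o_\rho(\dim\rho)^2\le M^2$. It is nontrivial on $N$, because $N$ is perfect and so $\dim\rho>1$.

The sum of all these representations has degree $\mathrm{poly}(d)$. Its kernel contains no minimal normal subgroup, so it is faithful. ∎

## 5. Extension to Arbitrary Sets of Entities

Let the relations now form any group $G$ of permutations of a finite set of entities. The query $(r,s)$ has answer $rs$, as before.

**Corollary 1.** *If a multilinear model of dimension $d$ answers every query of this graph, then a multilinear model of dimension $2d(d+1)$ has error zero on the graph of $G$. In particular, Theorems 2 and 3 apply to $G$, with a larger absolute constant $C$.*

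**Proof.** Let $s_1,\dots,s_b$ be a minimal set of entities whose pointwise stabilizer is trivial. For $x,y,z\in G$, use the score $\sum_iT(w_x,e_{ys_i},c_{zs_i})$. Its $i$-th term is maximal in $z$ exactly when $zs_i=xys_i$, so $z=xy$ is the unique maximizer of the sum. This model has dimension $bd$. It remains to show that $b\le2(d+1)$.

For $g\in G$, let $U_i(g)\subset\mathbb R^d$ consist of the vectors $T(\cdot,e_{s_i},c_{gs_i}-c_o)$ with $o\ne gs_i$. All of them have positive inner product with $w_g$. The point $v(g)$ of least norm in the convex hull of $\bigcup_iU_i(g)$ is therefore nonzero, and it too has positive inner product with all of them. By Carathéodory's theorem, it is a convex combination that uses a set $I(g)$ of at most $d+1$ indices.

If $i\notin I(g)$, then $v(g)$ is also the point of least norm in the hull of $\bigcup_{j\ne i}U_j(g)$. It is thus determined by the entities $gs_j$ with $j\ne i$. In turn, it determines $gs_i$ as the unique maximizer of $T(v(g),e_{s_i},c_o)$.

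The pointwise stabilizer of $\{s_j:j\ne i\}$ is nontrivial by minimality. By the previous paragraph, each of its left cosets contains at most one $g$ with $i\notin I(g)$. Hence $i\in I(g)$ for at least half of $G$. Summing over $i$ gives $b/2\le d+1$. ∎

## 6. Related Work

### 6.1 Knowledge Graphs and Group Composition

Trouillon et al. (2017), Wang et al. (2018) and Kazemi and Poole (2018) give upper bounds on the rank that multilinear models need. Lower bounds for embeddings commonly pass through the sign-rank of a matrix (Forster, 2002; Gokhale et al., 2026), which is constant for the unfoldings of our multiplication tables.

The exact rank of a group tensor is at least $|G|$ (see Alexeev et al., 2011). Theorem 1 shows that this does not constrain rankings. Marchetti et al. (2026) give widths that suffice for networks to compute group composition exactly. Sarkar et al. (2026) compare width with faithful representation degree for models that have a latent group built in. We know of no earlier counterpart of Theorems 2 and 3 with polynomial bounds and unrestricted embeddings.

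### 6.2 Normalization and Group Structure

Isotropic normalization goes back to Tyler (1987), and Forster (2002) applied it to sign-rank. The case $k=1$ of inequality (1) is essentially the majorization argument of Hamilton and Moitra (2019). Lemma 1 extends it to a flag of subspaces in order to remove the ambiguity of rotation.

The bound in Lemma 3 has the form of those of Alon et al. (1997). The passage from low complexity to approximate invariance, as in Lemma 4, appears in Alon, Fox and Zhao (2019). Section 3.4 adapts the commutator argument of Bieberbach and Frobenius for Jordan's theorem. The Fourier estimate in Lemma 6 is the mixing argument of Gowers (2008), applied along cosets. The compression step in Corollary 1 is due to Daniely and Shalev-Shwartz (2014).

Representing a relation by a fixed real formula on arbitrary embeddings is studied qualitatively in model theory under the name of trace definability (Walsberg, 2025).

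## 7. Discussion and Future Work

Theorem 3 does not cover all finite groups. For the group of unitriangular $3\times3$ matrices over $\mathbb F_p$ we have $\mathrm{rdim}(G)=p$, but our lower bound is only a power of $\log p$. The characters of its center have orbits of size one, so Lemma 6 gives nothing there. We do not know whether multilinear dimension is polynomially equivalent to $\mathrm{rdim}(G)$ for every group.

We have not optimized the exponents. The tolerated error decreases with $d$, and polynomial bounds at a fixed error rate would need a further idea. Our network models are piecewise polynomial, so encoders with exponential gates are not covered.

## 8. Conclusion

Low sign-rank of each relation does not imply a low joint dimension, even when the relations determine one another by composition. A small model can answer the queries of a group of relations only if the group has a large abelian subgroup with few generators. For abelian groups and groups with trivial Frattini subgroup, the dimension of the best multilinear model is the least faithful representation degree up to a polynomial, and ComplEx attains it up to a polynomial.
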